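# Modulus Lower Bounds for One-Round Shamir Decryption with Local Smudging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secure aggregation with threshold BFV encryption can use a small modulus $q$ if the server names the $k$ decrypting clients in advance and all of them answer. We study the cost of inviting $N$ clients and decrypting from any $k=N-d$ answers, where $1\le d\le N/2$. Each client holds one Shamir share and answers once, using independent randomness. The answers must hide the ciphertext noise from $k-1$ clients up to statistical distance $2^{-\lambda}$, where $\lambda$ is large compared with the logarithms of $N$ and of the ring degree $n$.

For uniform smudging with Lagrange decoding, the optimal $\log q$ is $\Theta(\lambda+N\log(d+1))$ when the evaluation points and noise scaling are scalars. It is $\Theta(\lambda+d\log(N/d))$ when they are ring elements and $N\le 2n$. For arbitrary local smudging and arbitrary decoders, we prove $\log q=\Omega(\lambda+\min\{d\log(N/d),\lambda^2\})$. In that generality we also prove $\log q=\Omega(\lambda+d\log N)$ for scalar schemes with $nN\le\mathrm{poly}(\lambda)$. The lower bounds hold for every choice of evaluation points.

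## I. Introduction

In federated learning, a server needs the sum of the clients' gradients but should not see the individual terms. With multiparty homomorphic encryption, the clients encrypt under a joint key and the server adds the ciphertexts. Each client then returns a decryption share. It adds *smudging* noise to this share in order to hide the ciphertext noise, which depends on the secret key.

The robust secure aggregation protocol of Hosseini, Chen and Khisti [1] distributes the key by Shamir's scheme. Its server selects exactly $k$ clients and sends them their Lagrange coefficients. A client applies its coefficient before smudging, so the coefficient never multiplies the noise. However, the round fails if one selected client disappears. The natural remedy is to invite $d$ extra clients. Part of each coefficient must then be applied after smudging, and the modulus grows.

We show that in the model of Section III this growth is unavoidable. Table I lists the bounds. They assume $1\le d\le N/2$ and $\lambda\ge C\log(nN\lambda)$ for a large constant $C$. The upper bounds also assume that the plaintext modulus and ciphertext noise are at most $2^{O(\lambda)}$.

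| Scheme | Sufficient | Necessary, standard smudging | Necessary, any local smudging and decoder |
|---|---|---|---|
| Scalar, as in [1] | $O(\lambda+N\log(d+1))$ | $\Omega(\lambda+N\log(d+1))$ | $\Omega(\lambda+d\log N)$ if $nN\le\mathrm{poly}(\lambda)$ |
| Ring points | $O(\lambda+d\log\frac Nd)$ if $N\le2n$ | $\Omega(\lambda+d\log\frac Nd)$ | $\Omega(\lambda+\min\{d\log\frac Nd,\lambda^2\})$ |

*Table I: Bounds on $\log q$.*

Thus, with the sharing and smudging of [1], tolerating a single late dropout already forces a modulus of $\Omega(N)$ bits. At a constant dropout rate and polynomial parameters, scalar schemes need $\Omega(N\log N)$ bits whatever the local noise and the decoder.

Among related works, decryption by a preselected set was used by Mouchet et al. [2] and formalized by Colin de Verdière et al. [3]. Boneh et al. [4] avoid selection by clearing denominators with $(N!)^2$, at a cost of $O(N\log N)$ bits. The closest works are [5], [6], which lower this cost by analyzing particular families of evaluation points, including cyclotomic ones. Our upper bounds adapt these known ideas and serve only to show tightness. Existing impossibility results concern subtractive sets [7] or binary reconstruction coefficients [8]. We know of no earlier modulus lower bound covering all evaluation points, local noise distributions and decoders. Correlated noise [9], several shares per client [4], computational hiding [10] and ramp sharing [11] lie outside our model.

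Our main tool lifts the evaluation points from residues to algebraic numbers of small height. Passing from short residues to algebraic numbers follows Pisot's Hankel determinant method and Konyagin [12], who treat powers of a single element. For products of many different elements we combine it with flat extensions [13] and generic tensor contraction [14].

Sections II and III give the background and the model. Section IV gives the protocol, and Section V proves the lower bounds. Three technical lemmas are proved in the Appendix.

## II. Background

### A. Notation

Logarithms are binary. Let $n$ be a power of two, $R=\mathbb Z[X]/(X^n+1)$, $K$ its fraction field, $R_q=R/qR$, and $Q=\log q$. The modulus need not be prime. We write $[a]_q\in R$ for the centered representative of $a$. The norms $\|\cdot\|$ and $\|\cdot\|_1$ are the infinity norm and $\ell_1$ norm of the coefficients. Every complex embedding of $a\in R$ has modulus at most $n\|a\|$.

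### B. Shamir's Secret Sharing

The evaluation points $x_1,\dots,x_N\in R_q$ and their differences are units. Put $y_i=1/x_i$. For a set $D$ of $d$ absent clients, the Lagrange coefficient of a client $i\notin D$ is
$$L_i(D)=\omega_i\,\pi_i(D),\qquad \pi_i(D)=\prod_{j\in D}(y_i-y_j),\qquad \omega_i=\frac{y_i^{k-1}}{\prod_{j\ne i}(y_i-y_j)}.$$
The factor $\omega_i$ does not depend on $D$.

### C. Heights and Lifts

A sum $\sum_v$ over the places of a number field $F$ always carries the weights $[F_v:\mathbb Q_v]/[F:\mathbb Q]$. Each $|\cdot|_v$ extends a standard absolute value of $\mathbb Q$. The archimedean weights add up to 1, and the product formula states that $\sum_v\log|\alpha|_v=0$ for $\alpha\neq0$.

The height of a nonzero vector $\chi$ is $\operatorname{ht}(\chi)=\sum_v\log\|\chi\|_v$, where $\|\chi\|_v=\max_j|\chi_j|_v$. It is invariant under scaling, conjugation and field extension, and it is additive under tensor products. For a number we put $\operatorname{ht}(\alpha)=\operatorname{ht}(1,\alpha)$. We use the standard facts [15]
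$$\operatorname{ht}(1/\alpha)=\operatorname{ht}(\alpha),\quad \operatorname{ht}(\alpha\beta)\le\operatorname{ht}(\alpha)+\operatorname{ht}(\beta),\quad \operatorname{ht}(\alpha\pm\beta)\le\operatorname{ht}(\alpha)+\operatorname{ht}(\beta)+1 .$$

**Definition 1.** A *profile* assigns a radius $\rho_v\in[|q|_v,1]$ to each finite place of a number field containing $K$. Its *precision* is $\kappa=\sum_v\log(1/\rho_v)\le Q$. A number $\alpha$ *lifts* $a\in R_q$ if $|\alpha-[a]_q|_v\le\rho_v$ whenever $\rho_v<1$.

For a fixed profile, lifting respects sums and products. If $\kappa>0$, a lift of a unit is nonzero, and its inverse lifts the inverse.

## III. System Model

For a ciphertext $(c_0,c_1)$ and key $s$, client $i$ can compute a Shamir share $z_i$ of $z=sc_1$. The *phase* is
$$\varphi=c_0+z=\Delta m+\theta e .$$
Here $m$ is the plaintext modulo $p$, $\Delta=\lfloor q/p\rfloor$, and $e$ is short. The designer may choose the unit $\theta\in R_q$ that scales the noise. In [1], $\theta=1$.

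Client $i$ answers with $h_i=\Psi_i(z_i)$, where $\Psi_i$ is any randomized function with discrete output. Different clients use independent randomness. In the experiment with phase $\varphi$, the sharing polynomial is uniform, including its constant term $z$, and $c_0=\varphi-z$.

**Threat model.** A passive coalition of $k-1$ clients sees its own shares, $c_0$, and all answers. This is the coalition size in the decryption theorem of [1].

**Correctness and privacy goals.** Fix phases $\varphi_0,\varphi_1$ that encode two different plaintexts.

**Definition 2.** A scheme is *$\lambda$-secure* if both of the following hold.

1. From $c_0$ and any $k$ answers, some decoder distinguishes $\varphi_0$ from $\varphi_1$ with error at most $1/10$ under each.
2. For every coalition and every $l$, the views under the phases $\varphi_0$ and $\varphi_0+\theta X^l$ are within statistical distance $2^{-\lambda}$.

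Condition 2 asks only that a unit change in one noise coefficient be hidden.

**Definition 3.** A scheme is *scalar* if all $x_i$ and $\theta$ lie in $\mathbb Z_q$. It is *standard* if $h_i=\tau_iz_i+e_i$, where $\tau_i$ is a unit, $e_i$ is uniform on $[-B_i,B_i]^n$ for an integer $1\le B_i\le q/8$, and
$$B_i\,\|[L_i(D)/\tau_i]_q\|\le q\quad\text{for all }D\not\ni i .$$

The last condition is a weak form of the usual requirement that interpolation does not make the noise overflow.

**Baseline.** The decryption step of [1] is the case $d=0$, which needs only logarithmically many bits beyond $\lambda$. From now on $1\le d\le N/2$.

## IV. Decryption with Over-Selection

### A. Setup Phase

Choose $y_i\in R$ and a positive integer $\theta$ that is divisible in $R$ by every $\pi_i(D)$. Run the setup of [1] among the $N$ clients, with $x_i=1/y_i$. Multiply all key and encryption errors by $\theta$. Since $\theta$ will be a unit modulo $q$, the RLWE assumption is unchanged.

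### B. Aggregation Phase

1. Client $i$ sends $h_i=\omega_iz_i+e_i$, with $e_i$ uniform on $[-B,B]^n$.
2. The server takes $k$ answers and lets $D$ be the set of remaining clients.
3. It rounds $c_0+\sum_{i\notin D}\pi_i(D)h_i$ to the nearest $\Delta m$.

**Theorem 1.** Suppose $\|e\|\le E$, where $E\geq1$. There is a standard $\lambda$-secure scalar scheme with
$$\log q\le\lambda+O(N\log(d+1))+O(\log(nNpE)).$$
If $N\le2n$, there is a standard $\lambda$-secure scheme with
$$\log q\le\lambda+d\log(6N/d)+O(\log(nNpE)).$$

*Proof.* Let $A,P$ be integers with $\|\theta/\pi_i(D)\|_1\le A$ and $\|\pi_i(D)\|_1\le P$ for all $i,D$. Take $B=\lceil2^\lambda NnEA\rceil$ and a prime $q$ between $8pNPB$ and $16pNPB$. The decoding error is at most $APE+NPB<\Delta/2$.

Fix $c_0$ and the shares of a coalition $\mathcal C$. Adding $\theta e$ to the phase shifts an honest $\omega_iz_i$ by $\theta e/\pi_i(D)$, where $D$ is the complement of $\mathcal C\cup\{i\}$. This shift has $\ell_1$ norm at most $nEA$. So the view changes by at most $NnEA/(2B+1)\le2^{-\lambda}$. It remains to bound $\log(AP)$.

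In the scalar case, take $y_i=i$ and $\theta=\prod_{a=1}^d\operatorname{lcm}(1,\dots,\lfloor N/a\rfloor)$. A prime power $\ell^j$ divides at most $\min\{d,\lfloor N/\ell^j\rfloor\}$ factors of $\pi_i(D)$, so $\pi_i(D)$ divides $\theta$. We may take $A=P=\theta$, and Chebyshev's estimate gives $\log\theta=O(N\log(d+1))$.

In the ring case, let $\theta$ be the power of two in $[N,2N)$, and let the $y_i$ be distinct $\theta$-th roots of unity among the powers of $X$. The product of $y_i-\zeta$ over all other such roots $\zeta$ is $\theta/y_i$, so $\pi_i(D)$ divides $\theta$. We may take $P=2^d$. In every embedding, the $a$-th nearest root to $y_i$ is at distance at least $a/N$. By Parseval's identity, we may take $A=\lceil2\sqrt n\,N\cdot N^d/d!\rceil$. Finally, $N^d/d!\le(3N/d)^d$. ∎

## V. Analysis

Let $C_0$ be a sufficiently large absolute constant. Throughout this section we assume $\lambda\ge2C_0\log(nN\lambda)$ and put
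$$\mu=\lambda-C_0\log(nN\lambda)\ \ge\ \lambda/2,\qquad \Gamma=Q-\mu .$$
We may also assume $Q\le\lambda+N^2$, since otherwise all three theorems below hold. The letter $c$ denotes a small positive constant, which is absolute unless stated otherwise.

### A. From Privacy to Algebraic Numbers

**Lemma 1.** In a $\lambda$-secure scheme, each client $i$ has a nonzero $\xi\in R_q$ such that
$$\|[\xi/\pi_i(D)]_q\|\le\frac{2^{-\mu}q}{nN(2Q)^4}\qquad\text{for every $d$-set }D\not\ni i .$$
In particular, $\Gamma\ge\log N$.

*Proof.* Let $\delta(a)$ be the statistical distance between $\Psi_i(y)$ and $\Psi_i(y+a)$, averaged over uniform $y$. This function is subadditive.

Let $\mathcal C$ be the complement of $D\cup\{i\}$. Under any phase, $(c_0,z_{\mathcal C})$ is uniform. Given this pair, adding $a$ to the phase adds $a/L_i(D)$ to $z_i$. So the distribution of $(c_0,z_{\mathcal C},h_i)$ changes by exactly $\delta(a/L_i(D))$. Privacy therefore gives
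$$\delta(w)\le2^{-\lambda}\quad\text{for all }w\in W=\{\theta X^l/L_i(D)\}_{l,D}. \tag{1}$$
Correctness gives $\delta(a_0)\ge4/5$ for some $a_0$.

Define
$$\beta(a)=\mathbb E_y\sum_h\sqrt{\Pr[\Psi_i(y)=h]\,\Pr[\Psi_i(y+a)=h]}.$$
The Hellinger inequalities give $1-\delta\le\beta\le\sqrt{1-\delta^2}$. As a sum of autocorrelations with $\beta(0)=1$, the function $\beta$ is a convex combination of additive characters $\psi$. Since $\beta(a_0)\le3/5$, the trivial character has weight at most $4/5$. Conditioned on $\psi$ being nontrivial, we thus have $\mathbb E[1-\operatorname{Re}\psi(a)]\le5\delta(a)$.

By Hoeffding's inequality and a union bound, there are $J=O(nQ)$ nontrivial characters with
$$\frac1J\sum_{j=1}^J\bigl(1-\operatorname{Re}\psi_j(a)\bigr)\le5\delta(a)+\frac18\qquad\text{for all }a\in R_q. \tag{2}$$

Put $M=\lfloor2^\lambda/(20J)\rfloor$. Suppose that each $\psi_j$ has some $w_j\in W$ with $|\psi_j(w_j)-1|\ge4/M$. Let $a=\sum_jb_jw_j$, with independent uniform $b_j\in\{0,\dots,M-1\}$. Summing a geometric series gives $|\mathbb E\,\psi_j(a)|\le1/2$, so the left side of (2) has mean at least $1/2$. But $\delta(a)\le JM2^{-\lambda}\le1/20$, so the right side is at most $3/8$. This is a contradiction.

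Hence some nontrivial $\psi$ satisfies $|\psi(w)-1|<4/M$ on all of $W$. Write $\psi(a)=\exp(2\pi\sqrt{-1}\,(\xi'a)_0/q)$, where $(\cdot)_0$ is the constant coefficient and $\xi'\ne0$. Then every centered coefficient of $\xi'\theta/L_i(D)$ has size less than $q/M$. Take $\xi=\xi'\theta/\omega_i$. The stated bound follows for large $C_0$. Its left side is at least 1, which gives $\Gamma\ge\log N$. ∎

The short residues in Lemma 1 may be far larger than $\sqrt q$, so identities between their products need not hold in $R$. The next lemma overcomes this by passing to an extension field.

**Lemma 2 (Lifting).** Let $A_1,\dots,A_t$ be nonempty finite sets, called blocks, with $t>3\Gamma/\mu$. Let $u_{s,j}\in R_q$ be units for $j\in A_s$. Suppose that $\xi\ne0$ and
$$\|[\xi u_{1,j_1}\cdots u_{t,j_t}]_q\|\le\frac{2^{-\mu}q}{n(2Q)^4}\qquad\text{for all }(j_1,\dots,j_t).$$
Then there are an extension $F/K$ of degree $g\le Q/\mu$, a profile of precision $\kappa$, and vectors $\chi_s\in(F^\times)^{A_s}$ for all but at most $3\Gamma/\mu$ blocks, such that:

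1. each $\chi_{s,j}/\chi_{s,l}$ lifts $u_{s,j}/u_{s,l}$;
2. the total height $H=\sum_s\operatorname{ht}(\chi_s)$ satisfies $gH\le\Gamma$ and $\kappa\ge\mu+H$.

We oppose this upper bound on heights with two lower bounds. The first uses the determinant method of Bombieri and Pila [16]. The second is a weak form of a theorem of Loher and Masser [17].

**Lemma 3.** Let $b$ be sufficiently large, and let $w_1,\dots,w_b,\eta_1,\dots,\eta_b$ be distinct algebraic numbers. Then for some $i$,
$$\operatorname{ht}\Bigl(1,w_i,\frac1{w_i-\eta_1},\dots,\frac1{w_i-\eta_b}\Bigr)\ge\frac{\log b}{40}.$$

**Lemma 4.** If a number field of degree $g$ contains $Y\ge1$ elements of height at most $H/g$, then $Y=O(2^{6H}g\log(2Y))$.

### B. Arbitrary Smudging

**Theorem 2.** Every $\lambda$-secure scheme satisfies $\log q\ge\mu+c\min\{d\log(N/d),\mu^2\}$.

*Proof.* Put $\nu=N/d$. Fix a constant $b_0\ge2^{80}$ large enough for Lemma 3. Since $\Gamma\ge\log N$, we may assume that $d$ exceeds a constant that is large in terms of $b_0$. Suppose that $\Gamma<c\min\{d\log\nu,\mu^2\}$. Then $\Gamma/\mu\le cd$, because $\mu\ge\log N$. Set
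$$b=\lceil b_0\sqrt\nu\rceil,\qquad t=\lfloor d/(8b_0)\rfloor,\qquad \Lambda=Q/\mu=1+\Gamma/\mu .$$
We have $\Lambda\le1+cd$, $\ \Lambda^2/Q\le1/\mu+c$, and $\Lambda^2\le2+2c^2d\log\nu$. For small $c$, these give
$$80\Lambda\le t,\qquad63\Lambda^2<Q,\qquad40\Lambda^2b\le N. \tag{3}$$

*Step 1: Each observer obtains a lift.* Choose $t$ disjoint blocks of $b$ clients, and a set $D_0$ of $d-t$ further clients. At least $N/4$ clients remain, and we call them observers.

For an observer $i$, let $D$ consist of $D_0$ and one client from each block. Lemmas 1 and 2 apply with $u_{s,j}=1/(y_i-y_j)$. They give a profile of precision $\kappa_i\ge Q/\Lambda$ and a total height $H_i\le\min\{\Gamma,\kappa_i\}$. At least $t/2$ blocks receive a vector of height at most $4H_i/t$.

Some block has this property for at least $N/8$ observers. Keep only these observers, and number the clients of that block $1,\dots,b$. Let $\hbar_i\le4H_i/t$ be the height of observer $i$'s vector on this block. Put
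$$W_i=\frac{y_i-y_1}{y_2-y_1},\qquad Y_j=\frac{y_j-y_1}{y_2-y_1}.$$

Scale observer $i$'s vector to $(\alpha_1,\dots,\alpha_b)$ with $\alpha_1=1$. Then $\alpha_j$ lifts $W_i/(W_i-Y_j)$. Therefore
$$w_i=\frac1{1-1/\alpha_2}\ \text{ lifts }W_i,\qquad\eta_{i,j}=w_i(1-1/\alpha_j)\ \text{ lifts }Y_j .$$
These $b+1$ numbers are distinct, since their differences lift units. Using $1/(w_i-\eta_{i,j})=\alpha_j/w_i$ and $\operatorname{ht}(w_i)\le\hbar_i+1$, we obtain
$$\operatorname{ht}(\eta_{i,j})\le2\hbar_i+2,\qquad\operatorname{ht}\Bigl(1,w_i,\bigl(\tfrac1{w_i-\eta_{i,j}}\bigr)_j\Bigr)\le3\hbar_i+2. \tag{4}$$

*Step 2: Many observers obtain the same lift.* We argue as in the Johnson bound for list decoding. Pass to a field over which all the profiles are defined, and let
$$\Omega_i=\{(v,x):0\le x<\log(1/\rho_{i,v})\}.$$
Measure these sets by the weight of $v$ times Lebesgue measure. Then $|\Omega_i|=\kappa_i$, and their union has measure at most $Q$.

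Suppose $\eta_{i,j}\ne\eta_{i',j}$ for some $j$. Where both radii are below 1, the difference has absolute value at most the larger radius. So
$$|\Omega_i\cap\Omega_{i'}|\le\operatorname{ht}(\eta_{i,j}-\eta_{i',j})\le8(\kappa_i+\kappa_{i'})/t+5 .$$
If $M=\lceil4\Lambda\rceil\le5\Lambda$ observers had pairwise different vectors $\eta_i$, inclusion–exclusion would give
$$Q\ge\Bigl(1-\frac{8M}t\Bigr)\sum_i\kappa_i-\frac{5M^2}2\ge2Q-63\Lambda^2,$$
contrary to (3). Hence at least $N/(40\Lambda)$ observers share one vector $\eta$.

*Step 3: One of these observers has large height.* If $w_i=w_{i'}$ with $i\ne i'$, then $\Omega_i$ and $\Omega_{i'}$ are disjoint, because $W_i-W_{i'}$ is a unit. So each value of $w_i$ occurs at most $\Lambda$ times. By (3), the observers that share $\eta$ provide at least $b$ distinct values.

Lemma 3 and (4) now give
$$12\Gamma/t+2\ \ge\ (\log b)/40\ \ge\ 2+(\log\nu)/80 .$$
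Thus $\Gamma\ge t\log\nu/960$, a contradiction for small $c$. ∎

**Theorem 3.** For each $A\ge1$ there are $c_A>0$ and $\lambda_A$ such that every $\lambda$-secure scalar scheme with $\lambda\ge\lambda_A$ and $nN\le\lambda^A$ satisfies $\log q\ge c_A(\lambda+d\log N)$.

*Proof.* We know that $Q\ge\mu\ge\lambda/2$. Suppose that $Q<cd\log N$ with $c=1/(480A)$. Then $d\ge\lambda/\log\lambda$, so $d$ and $N$ are large. Put $t=\lfloor d/8\rfloor$ and $Y=\lfloor t/(2\log N)\rfloor$.

Fix a client $i$ and let $u_j=1/(y_i-y_j)$. Choose $t$ disjoint ordered pairs $(j,j')$ of other clients at random. Modulo a prime $\ell\mid q$, the $u_j$ are distinct. Given the earlier pairs, the ratio $u_j/u_{j'}$ therefore lies in a fixed set of $Y$ residues with probability at most $2Y/N\le1/\log N$.

There are at most $N^2$ possible ratios. So the probability that some $t/4$ or more pairs have at most $Y$ distinct ratios modulo $\ell$ is at most
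$$N^{2Y}\,2^t\,(\log N)^{-t/4}\le2^{-t}.$$
The modulus has at most $Q<2^t$ prime factors. Fix pairs for which this event occurs for none of them.

Use the pairs as blocks, together with $d-t$ further clients that belong to every $D$. Replace $\xi$ in Lemma 1 by one of its nonzero coefficients, and apply Lemma 2 over $\mathbb Z$. We obtain a number field of degree $g\le2d\log N/\lambda$, and at most $t/2$ blocks are lost. At least $t/4$ of the remaining ratios have lifts of height at most $4Q/(tg)\le40c\log N/g$.

Consider a place with $\rho_v<1$, lying above a prime $\ell\mid q$. Ratios that differ modulo $\ell$ have different lifts, so more than $Y$ of these lifts are distinct. By Lemma 4,
$$\frac d{\log N}=O\Bigl(N^{240c}\cdot\frac{d\log N}\lambda\cdot\log N\Bigr).$$
Since $N^{240c}\le\sqrt\lambda$, this says $\sqrt\lambda=O(A^3\log^3\lambda)$, which fails for large $\lambda$. ∎

**Remark.** For $d=\Theta(N)$ and polynomial parameters, Theorem 3 shows that the $N\log N$ term of [4] is optimal among scalar schemes in our model.

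### C. Standard Smudging

For standard schemes, all clients obtain the same lift. This removes the cap $\mu^2$ from Theorem 2.

**Theorem 4.** Every standard $\lambda$-secure scheme satisfies $\log q\ge\mu+cd\log(N/d)$. If it is also scalar, then $\log q\ge\mu+cN\log(d+1)$.

*Proof.* Since $\Gamma\ge\log N$, we may assume that $N$ is large. Put
$$a_i(D)=[\theta\tau_i/L_i(D)]_q,\qquad r_i(D)=[L_i(D)/\tau_i]_q .$$
Shifting the uniform noise by $a$ moves its distribution by at least $\min\{1,\|a\|/(2B_i+1)\}$. So (1) gives $\|a_i(D)\|\le3\cdot2^{-\lambda}B_i$. It follows that the vector $a_i=(a_i(D))_D$ has height at most $\Gamma$, and that $\|a_i(D)r_i(D')\|<q/4$. Hence, in $R$,
$$a_i(D)\,r_i(D')=[\theta\pi_i(D')/\pi_i(D)]_q .$$

If $D'$ is obtained from $D$ by replacing $j$ with $l$, we conclude that
$$\frac{a_i(D)}{a_i(D')}=\frac{[\theta(y_i-y_l)/(y_i-y_j)]_q}{[\theta]_q}=:\langle i;j,l\rangle\in K^\times .$$
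This value does not depend on the rest of $D$, so $\langle i;j,l\rangle\langle i;l,l'\rangle=\langle i;j,l'\rangle$. Also $\langle i;j,l\rangle+\langle j;i,l\rangle=1$. Indeed, after multiplication by $[\theta]_q$, this identity holds modulo $q$ and each of its three terms has norm below $q/4$.

Put $\hat y_1=0$, $\hat y_2=1$ and $\hat y_l=\langle1;2,l\rangle$ for $l\geq3$. The two identities show that these points are distinct and that $\langle i;j,l\rangle=(\hat y_i-\hat y_l)/(\hat y_i-\hat y_j)$. Therefore, for every $i$,
$$\operatorname{ht}\Bigl(\Bigl(\prod_{j\in D}\frac1{\hat y_i-\hat y_j}\Bigr)_D\Bigr)=\operatorname{ht}(a_i)\le\Gamma. \tag{5}$$

For the blocks in the proof of Theorem 2, the vectors $(1/(\hat y_i-\hat y_j))_{j\in A_s}$ now satisfy the conclusions of Lemma 2. Here $\rho_v=|q|_v$, the precision is $Q$, and no block is lost. That proof thus runs with $\Lambda=1$, for which (3) holds whenever $d$ is large. This gives the first claim.

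In a scalar scheme, the $\hat y_j$ are rational. At each place, subtract from the local term in (5) the average over $D$ of the logarithms of the entries. By the product formula, the total is unchanged. Every local term is now nonnegative, and the term at a prime $\ell$ equals
$$\log\ell\cdot\sum_{a\in\mathbb Z}\Bigl(\min\{d,N_a\}-\frac{dN_a}{N-1}\Bigr),\qquad N_a=\#\{j\ne i:\operatorname{ord}_\ell(\hat y_i-\hat y_j)\ge a\}.$$
Each summand is nonnegative. It is at least $\min\{d,N_a\}/3$ when $N_a\le N/2$.

Let $\ell\le N/8$, and take a smallest $\ell$-adic disc that contains more than $N/2$ of the points. It splits into $\ell$ discs with at most $N/2$ points each. The discs with fewer than $N/(4\ell)$ points hold fewer than $N/4$ points in total. So at least $N/4$ clients $i$ have a level $a$ with $N/(8\ell)\le N_a\le N/2$.

Averaging (5) over $i$ and using Chebyshev's estimate, we get
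$$\Gamma\ge\frac1{12}\sum_{\ell\le N/8}\min\Bigl\{d,\frac N{8\ell}\Bigr\}\log\ell\ \ge\ \frac1{12}\sum_{a=1}^d\ \sum_{\ell\le N/(8a)}\log\ell=\Omega(N\log(d+1)).\qquad∎$$

## VI. Conclusion

With one Shamir share per client and local statistical smudging, the selection step of [1] can be relaxed only by enlarging the modulus. For standard smudging, we determined the order of this cost for all $1\le d\le N/2$, assuming $N\le2n$ in the ring case.

For arbitrary smudging, two ranges remain open. Our ring bound is tight only when $d\log(N/d)=O(\lambda^2)$, and Theorem 3 does not in general match the scalar upper bound when $d=o(N)$. Our constants are also very small, so the results describe growth rates and do not exclude particular practical parameters.

## Appendix: Height Proofs

**Proof of Lemma 2.** Let $f(j_1,\dots,j_t)=[\xi u_{1,j_1}\cdots u_{t,j_t}]_q$. This is a nonzero tensor over $R$.

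*Step 1: Ranks are small.* A flattening of $f$ indexes the rows by some blocks and the columns by the others. Modulo $q$ it is a column times a row, so its $r\times r$ minors are divisible by $q^{r-1}$. A nonzero minor therefore has an embedding of modulus at least $q^{r-1}$.

For $r\le2Q$, Hadamard's inequality bounds every embedding by $(2^{-\mu}q)^r$, which forces $r\mu\le Q$. Taking $r=\lfloor Q/\mu\rfloor+1$ shows that every flattening has rank at most $Q/\mu=1+\Gamma/\mu$.

*Step 2: Most blocks act by commuting matrices.* Let $S,S'$ be disjoint sets of blocks. Index rows by $S$ and columns by $S'$, and contract every other block $s$ with a vector $Z_s$ of indeterminates. The rank of this matrix is at most that of a flattening.

Start from $S=S'=\emptyset$, where the rank is 1. As long as adding one new block to $S$ and another to $S'$ increases the rank, do so. We stop at a rank $r\le Q/\mu$, having used at most $2(r-1)$ blocks. Let $G(Z)$ be a nonsingular $r\times r$ submatrix. It is linear in each remaining $Z_s$.

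Take two remaining blocks $s\ne s'$ and fresh variable vectors $U,V$. Displaying only the arguments for $s$ and $s'$, the stopping rule shows that
$$\begin{pmatrix}G(Z_s,Z_{s'})&G(Z_s,V)\\G(U,Z_{s'})&G(U,V)\end{pmatrix}$$
has rank $r$. Its Schur complement vanishes, so
$$G(U,V)\,G(Z_s,V)^{-1}=G(U,Z_{s'})\,G(Z_s,Z_{s'})^{-1}.$$
This quotient is thus independent of the variables of every block other than $s$.

Fix a rational point $Z^\circ$ with $\det G(Z^\circ)\ne0$. Let $T_s(U)$ be the quotient evaluated at $Z=Z^\circ$. It is linear in $U$, and $T_s(Z_s^\circ)=I$. Changing one argument at a time gives
$$G(Z)=\Bigl(\prod_sT_s(Z_s)\Bigr)G(Z^\circ),$$
with the factors in any order. In particular, matrices from different blocks commute.

*Step 3: Triangularization.* We maintain a flag in $\overline K^r$ that is invariant under all remaining blocks, starting from the trivial flag. Suppose that a matrix of block $s$ is not scalar on some quotient of the flag. Refine the flag by one of its eigenspaces, and discard $s$. The new flag is invariant under the other blocks, by commutativity. After at most $r-1$ refinements, the remaining blocks act by scalars on all quotients, so they are simultaneously triangular. In total we have lost at most $3(r-1)\le3\Gamma/\mu$ blocks.

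Contract the blocks discarded in this step jointly with one tensor of indeterminates. The determinant of the resulting combination of their matrix products is a form of degree $r$. It is nonzero, since it equals 1 at $\bigotimes_sZ^\circ_s$. Keep only the variables of one of its monomials, and give them values in $\{0,\dots,r\}$ at which the form does not vanish. This yields an integer tensor of $\ell_1$ norm at most $r^2$.

Contract $G$ with this tensor. We get a matrix $G_{\mathbf j}$ over $R$ for each multi-index $\mathbf j$ of the surviving blocks. Its entries have norm at most $r^2\max\|f\|$. Moreover $G_{\mathbf j}\equiv u_{\mathbf j}G_*\pmod q$, where $u_{\mathbf j}=\prod_su_{s,j_s}$ and $G_*$ is a fixed column times a fixed row. Triangularity gives
$$\Phi(z):=\det\Bigl(\sum_{\mathbf j}z_{\mathbf j}G_{\mathbf j}\Bigr)=\gamma\prod_{a=1}^r\,(z\cdot\chi^a),\qquad\gamma\ne0 .$$
Here $\chi^a=\bigotimes_s\chi^a_s$, and $\chi^a_s$ lists the $a$-th diagonal entries of the matrices of block $s$. It is nonzero because $T_s(Z^\circ_s)=I$.

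*Step 4: Local estimates.* Work in a number field containing $K$, $\gamma$ and all coordinates of the $\chi^a$. Put $P_v=|\gamma|_v\prod_a\|\chi^a\|_v$.

At an archimedean place, select a largest coordinate of each $\chi^a$. Let $z$ have independent uniform phases on these at most $r$ coordinates, and let it vanish elsewhere. Jensen's formula gives $\mathbb E\log|z\cdot\chi^a|_v\ge\log\|\chi^a\|_v$. By Hadamard's inequality,
$$P_v\le(r^{7/2}n\max\|f\|)^r\le(2^{-\mu}q)^r. \tag{6}$$

The coefficients of $\Phi$ are divisible by $q^{r-1}$. At a finite place, Gauss's lemma therefore gives
$$P_v\le|q|_v^{r-1}. \tag{7}$$

Let $\mathcal L$ be the module of vectors $z$ over $R$ with $\sum_{\mathbf j}z_{\mathbf j}u_{\mathbf j}=0$ in $R_q$. Define
$$\rho^a_v=\max_{z\in\mathcal L}|z\cdot\chi^a|_v\big/\|\chi^a\|_v .$$
Since $\mathcal L$ contains $q$ times every vector, this is a profile. Call its precision $\kappa_a$. Substituting a generic combination of generators of $\mathcal L$ into $\Phi$ makes the whole matrix divisible by $q$. Gauss's lemma now gives
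$$P_v\prod_a\rho^a_v\le|q|_v^r. \tag{8}$$

Sum logarithms over all places, first with (6) and (7), then with (6) and (8). The product formula removes $\gamma$ and leaves
$$\sum_a\operatorname{ht}(\chi^a)\le Q-r\mu\le\Gamma,\qquad\sum_a\bigl(\kappa_a-\operatorname{ht}(\chi^a)\bigr)\ge r\mu .$$
Choose $\chi=\chi^a$ with $\kappa_a\ge\mu+\operatorname{ht}(\chi)$. Let $F$ be generated over $K$ by the ratios of its coordinates, and let $g=[F:K]$. Since $\Phi$ has coefficients in $K$, the $g$ conjugates of the projective point $\chi$ all occur among the $\chi^a$. Hence $g\le r$ and $g\operatorname{ht}(\chi)\le\Gamma$.

Finally, suppose that $\rho_v^a<1$. The two-term elements of $\mathcal L$ give
$$\bigl|[u_{\mathbf j'}]_q\,\chi_{\mathbf j}-[u_{\mathbf j}]_q\,\chi_{\mathbf j'}\bigr|_v\le\rho^a_v\|\chi\|_v .$$
The $[u_{\mathbf j}]_q$ are units at $v$, so all coordinates of $\chi$ have absolute value $\|\chi\|_v$. Such a place exists because $\kappa_a>0$, so no coordinate is zero. The same inequality shows that $\chi_{\mathbf j}/\chi_{\mathbf j'}$ lifts $u_{\mathbf j}/u_{\mathbf j'}$. Taking $\mathbf j,\mathbf j'$ that differ in one block, and scaling each $\chi_s$ to have a coordinate equal to 1, completes the proof. ∎

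**Proof of Lemma 3.** Put $U_{i,v}=\max\{1,|w_i|_v,\max_j|w_i-\eta_j|_v^{-1}\}$. Suppose that $\sum_v\log U_{i,v}<(\log b)/40$ for every $i$. The Cauchy determinant $\mathcal D=\det(1/(w_i-\eta_j))$ is nonzero. At finite places $|\mathcal D|_v\le\prod_iU_{i,v}$. At archimedean places the same bound holds with an extra factor $b^{b/2}$.

Call $i$ *tame* at an archimedean place if $U_{i,v}\le b^{1/10}$. By Markov's inequality, the archimedean places with at least $b/2$ tame indices have total weight at least $1/2$. Fix such a place.

Partition the disc of radius $b^{1/10}$ into at most $\sqrt b$ cells of diameter at most $b^{-1/10}/2$. In each cell that contains tame points, choose one of them as a center $w_*$. Expand each tame row about the center of its cell:
$$\frac1{w_i-\eta_j}=\sum_{a\ge0}\frac{(w_*-w_i)^a}{(w_*-\eta_j)^{a+1}}.$$
Split the series into its first $P=\lfloor\sqrt b/4\rfloor$ terms and a tail. The truncated rows span a space of dimension at most $b/4$. The entries of the tails are at most $\varepsilon=2^{1-P}b^{1/10}<1$.

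In the multilinear expansion of $\mathcal D$, every nonzero term therefore uses at least $b/4$ tails. So
$$|\mathcal D|_v\le4^b\,b^{b/2}\,\varepsilon^{b/4}\prod_iU_{i,v}.$$
The product formula gives $0\le O(b\log b)+(b/8)\log\varepsilon$. This is false for large $b$, because $\log\varepsilon=-\Omega(\sqrt b)$. ∎

**Proof of Lemma 4.** Fix an archimedean place $v_0$. Its weight is at least $1/g$, so all $Y$ elements have modulus at most $2^H$ there. Cover this disc by $O(2^{6H})$ cells of diameter $2^{-2H-2}$. Some cell contains $Y'=\Omega(2^{-6H}Y)$ of the elements.

Apply the product formula to their Vandermonde determinant. Use the diameter bound at $v_0$, Hadamard's inequality at the other archimedean places, and the ultrametric inequality at the finite places. This gives
$$0\le-\frac{(H+1)Y'(Y'-1)}g+\frac{Y'}2\log Y'+\frac{HY'(Y'-1)}g .$$
Hence $Y'\le1+(g/2)\log Y'\le g\log(2Y)$. ∎
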